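# Small Errors, Large Gaps: Sharp Limits on Bias Amplification along Causal Pathways

Claude

*Autonomous unpublished manuscript*

**Abstract.** Automated decisions are usually obtained by thresholding a score, and this step can create disparities that the outcome itself does not have. Plecko and Bareinboim measure these disparities by the effects of the protected attribute on the *margin complement*. Suppose that each group has probability at least $\eta$ given the covariates. The direct, indirect, and spurious margin complement effects are then at most proportional to the Bayes error $R$. We show that this guarantee fails when business necessity is decided mediator by mediator, and we determine what replaces it. The largest margin complement effect through a set of mediators is
$$\tfrac{1-\eta}{2}\,(4R/\eta)^{2\eta},$$
up to an additive $R/\eta^2$, even if every effect on the true outcome is zero. We also find the worst case for each number of mediators, up to a factor depending only on $\eta$. The same exponent governs auditing. Uniformly in the number of mediators, the optimal rate from $n$ samples is $n^{-1/2}$ for $\eta>1/4$, $(\log n/n)^{1/2}$ for $\eta=1/4$, and $n^{-2\eta}$ for $\eta<1/4$. The lower bound holds when the covariate distribution is known, and it uses only $O(\log^{3/2}n)$ binary mediators.

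## 1 Introduction

Decisions in hiring, lending, and health care increasingly rest on a predicted probability that is rounded to a yes or a no. Part of the resulting disparity between groups is inherited from the outcome being predicted, and part is added by the rounding. A regulator needs to tell these parts apart. The regulator also needs to know which mechanisms carry each part, since the doctrine of business necessity (BN) excuses some mechanisms and not others.

Plecko and Bareinboim [2024a] provide a framework for this task. They write the optimal binary predictor as $\widehat Y=S+M$, where $S$ is the optimal score and $M$ is the margin complement. They prove that the direct, indirect, and spurious effects on $S$ equal those on the outcome $Y$, so the effects on $M$ are exactly what rounding adds. They also propose estimators and an audit for these effects.

Their analysis treats all mediators as one block. In that setting, the usual overlap assumption has two reassuring consequences: an accurate predictor adds little bias, and the weights used for estimation are bounded. However, a BN argument typically concerns particular variables. An employer may be able to justify its work-sample tests but not its interviews. In this paper, we ask how much of the two guarantees survives for an arbitrary set of mediators. The following example shows what can go wrong.

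**Example 1 (Alternating Reviews).** One third of a firm's applicants are women ($x_0$), and the rest are men ($x_1$). An application passes through up to six reviews, until one of them settles it. Odd reviews are interviews, and even reviews are tests. An interview leaves a case open with probability $0.8$ for a woman and $0.2$ for a man. For a test, the two probabilities are reversed. In a settled case, the applicant is hired exactly when they hold a credential $Z$, which 51% do, independently of gender and of the reviews. If the case is still open after six reviews, the applicant is hired with probability $0.51$.

In both groups, a fraction $0.4^6$ of cases stays open. The optimal predictor accepts these cases and is correct on all others, so its error is $0.49\cdot0.4^6\approx0.2\%$. Given all covariates, each gender has probability at least $1/9$. All six terms in the decomposition of Plecko and Bareinboim are zero.

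Now isolate the interviews. An applicant treated as a woman in the interviews and as a man in the tests stays open with probability $0.8^6$. For an applicant treated as a man throughout, this probability is $0.4^6$. Both have $Y=1$ with probability $0.51$, but their acceptance rates under $\widehat Y$ differ by
$$0.49\,(0.8^6-0.4^6)\approx12.6\%.$$
Rounding has created an effect through the interviews that is 63 times the error rate. The tests contribute the opposite amount, which hides it from the aggregate decomposition. ∎

Cases that are rare in both groups can therefore be common in a counterfactual population that mixes the mechanisms of the two groups. We determine how far this phenomenon can go. Our contributions are as follows:

1. We prove sharp bounds on counterfactual weights that depend only on the overlap $\eta$ (Thm. 1). From them we obtain the worst-case margin complement effect at a given Bayes error, including its leading constant (Thm. 2).
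2. We determine the worst case for each number of mediators, up to constants. It is given by one formula that interpolates between $R$ and $R^{2\eta}$ (Thm. 3).
3. We find how closely a nearly optimal score reproduces the effects on the outcome. The answer has a phase transition at $\eta=1/4$ (Thm. 4).
4. We prove a lower bound for auditing BN with the same transition, and give estimators that match it (Thms. 5 and 6).

Our work builds on causal decompositions of disparities [Zhang and Bareinboim, 2018; Plecko and Bareinboim, 2024b] and on path-specific fairness [Nabi and Shpitser, 2018; Chiappa, 2019]. The accuracy lost by imposing such constraints is studied by Plecko and Bareinboim [2024c] and Nabi and Benkeser [2024]. Non-causal forms of bias amplification are studied by Leino et al. [2019] and Subramonian et al. [2024].

The closest statistical work is that of Zhou [2022], who constructs efficient root-$n$ estimators of path-specific effects for a fixed number of mediators under overlap. Ou et al. [2026] treat longitudinal designs. Applied factor by factor, overlap gives a bound on the weights that is exponential in the number of mediators. D'Amour et al. [2021] derive dimension-free bounds from overlap, but only between the two observed groups. Heavy-tailed weights are known to slow down estimation when overlap fails [Khan and Tamer, 2010; Ma and Wang, 2020]. In our setting overlap holds, and we derive the tail index from it.

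Our method comes from martingale theory. After a change of measure, the weights are described by a bi-martingale [Aumann and Hart, 1986] confined to a cone. Their critical moment then corresponds to the known exponent of Astala [1994] for quasiconformal maps, and Thm. 1(i) is an analogue of his area distortion inequality (see also Bañuelos and Osękowski [2013]). The special function in its proof follows Burkholder [1984] and Šverák [1992], and integrating such a function over scales appears in Baernstein and Montgomery-Smith [1999]. Our extremal models are relatives of the staircase laminates of Faraco [2003]. What we add is the link to overlap, the bound for a given number of steps, and the resulting theorems on amplification and auditing. The proofs do not rely on results from these papers.

### 1.1 Preliminaries

We use the standard fairness model with ordered mediators. It has a protected attribute $X\in\{x_0,x_1\}$, confounders $Z$, mediators $W_1,\dots,W_r$, and a binary outcome $Y$. Write $V=(V_0,\dots,V_r)=(Z,W_1,\dots,W_r)$. Each $W_i$ is a function of $X$, $V_{<i}$, and a noise term, and $Y$ is a function of $X$, $V$, and a noise term. The noise terms are independent of one another and of $(X,Z)$. All observed variables take finitely many values, and no bound below depends on how many.

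Following Plecko and Bareinboim [2024a], let
$$S=\mathbb E[Y\mid X,V],\qquad \widehat Y=\mathbb 1(S\ge\tfrac12),\qquad M=\widehat Y-S.$$
Since $|M|=\min(S,1-S)$, the Bayes error $P(\widehat Y\ne Y)$ equals $\mathbb E|M|$.

**Definition 1 (Overlap).** For $\eta\in(0,\frac12)$, a model has *overlap $\eta$* if $\eta\le P(x_1\mid v)\le1-\eta$ whenever $P(v)>0$.

By averaging, the same bounds hold given any subset of the covariates. We fix $\eta$, and every model below has overlap $\eta$. The positive constants $c,C$ depend only on $\eta$ and may change from line to line. We write $u\wedge u'$ for a minimum and $u_+$ for a positive part, and we set
$$p=\frac1{1-2\eta},\qquad K=\frac{1-\eta}{\eta}=\frac{p+1}{p-1}.$$

## 2 Margin Complements and Accuracy

We first define the effects of interest.

**Definition 2 (Indirect Effect through a Set of Mediators).** Let $A\subseteq\{1,\dots,r\}$. Generate $W^A$ in causal order, passing $x_0$ to the mechanism of $W_i$ if $i\in A$, and $x_1$ otherwise. For a function $T$ of $(X,V,Y)$, define
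$$\mathrm{IE}_A(t)=\mathbb E[T_{x_1,W^A}\mid x_0]-\mathbb E[T_{x_1}\mid x_0].$$

This is the effect along all paths that begin with an edge $X\to W_i$ with $i\in A$. When $A$ contains every mediator, it is the quantity $x\text{-IE}_{x_1,x_0}(t\mid x_0)$ of Plecko and Bareinboim.

**Definition 3 (Counterfactual Weight).** An *assignment* is a sequence $a\in\{x_0,x_1\}^{r+1}$. Its counterfactual law and its *weight* are
$$Q_a(v)=\prod_{i=0}^rP(v_i\mid v_{<i},a_i),\qquad G=\frac{Q_a(V)}{P(V)}=\prod_{i=0}^r\frac{P(a_i\mid V_{\le i})}{P(a_i\mid V_{<i})}.$$
A *switch* is an index $i\ge1$ with $a_i\ne a_{i-1}$. The assignment of a set $A$ has $a_i=x_0$ exactly for $i\in A\cup\{0\}$, and we denote its weight by $G_A$.

Independence of the noise terms gives the standard identification formula [Avin et al., 2005; Zhou, 2022]:
$$\mathrm{IE}_A(t)=\mathbb E\big[(G_A-G_\emptyset)\,\mathbb E[T\mid x_1,V]\big].\tag{1}$$
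In particular, $\mathrm{IE}_A(s)=\mathrm{IE}_A(y)$, and so $\mathrm{IE}_A(m)=\mathrm{IE}_A(\hat y)-\mathrm{IE}_A(y)$. The baseline weight is bounded:
$$G_\emptyset=\frac{P(x_0\mid Z)}{P(x_0)}\cdot\frac{P(x_1\mid V)}{P(x_1\mid Z)}\le\frac{P(x_1\mid V)}{\eta^2}.\tag{2}$$
We also have $P(v\mid x)\le P(x',v)/\eta^2$ for all $x,x'$. Together, these show that at Bayes error $R$, the direct, indirect, and spurious effects on $M$ are each at most $2R/\eta^2$ in absolute value.

For a general set $A$, the weight $G_A$ can be exponentially large in $r$. Its distribution nevertheless obeys bounds that do not involve $r$.

**Theorem 1 (Sharp Bounds on Counterfactual Weights).** *The following hold for every model and every assignment.*

*(i) For every function $f$ of $V$ with values in $[0,1]$,*
$$\mathbb E[Gf]\le(1-\eta)\,(2\,\mathbb Ef)^{2\eta}.$$

*(ii) For $1<q<p$, we have $\mathbb E\,G^q\le(2\eta)^q/(1-q/p)$.*

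*Both bounds are sharp. For each $\varepsilon\in(0,\frac12)$, the supremum of $\mathbb E[Gf]$ over models, assignments, and $f$ with $\mathbb Ef\le\varepsilon$ is $(1-\eta)(2\varepsilon)^{2\eta}$. The supremum of $\mathbb E\,G^q$ is the bound in (ii).*

We now turn to amplification. Let $\mathrm{Amp}_r(R)$ be the supremum of $|\mathrm{IE}_A(m)|$ over all sets $A$ and all models with $r$ mediators and Bayes error at most $R$. Let $\mathrm{Amp}_\infty=\sup_r\mathrm{Amp}_r$.

**Theorem 2 (Worst-Case Bias Amplification).** *For $0<R<\eta/4$,*
$$\Big|\,\mathrm{Amp}_\infty(R)-\frac{1-\eta}2\Big(\frac{4R}\eta\Big)^{2\eta}\Big|\le\frac R{\eta^2}.$$
*The lower bound holds already for models with binary covariates in which the direct effect, the spurious effect, and every $\mathrm{IE}_B$ vanish on $Y$.*

Since $2\eta<1$, the right side is of lower order as $R\to0$. The theorem therefore gives both the exponent and the leading constant. At $\eta=0.1$, halving the leading term requires a 32-fold reduction in error.

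The next result shows how many mediators this behavior requires. Define
$$\Psi_r(R)=R\left(\frac{K+R^{1/r}}{1+KR^{1/r}}\right)^{r}.$$

**Theorem 3 (Amplification with $r$ Mediators).** *For all $r\ge1$ and $0<R\le\frac14$,*
$$c\,\Psi_r(R)\le\mathrm{Amp}_r(R)\le C\,\Psi_r(R).$$
*More precisely, suppose the Bayes error is at most $R$ and the assignment of $A$ has at most $k\ge1$ switches. Then $|\mathrm{IE}_A(m)|\le4\eta^{-3}\,\Psi_k(R)$, whatever the number of mediators.*

For fixed $r$, we have $\Psi_r(R)\sim K^rR$ as $R\to0$. On the other hand, Appendix A shows that for all $R\in(0,1)$,
$$R^{2\eta}\exp\Big(-\frac{\log^3(1/R)}{12r^2}\Big)\le\Psi_r(R)\le R^{2\eta}.\tag{3}$$
Thus $\lceil\log^{3/2}(1/R)\rceil$ mediators reach the worst case up to a constant. The relevant quantity is the number of alternations between $A$ and its complement in the causal order. If $A$ is a block of consecutive mediators, there are at most two switches, and amplification remains linear in $R$.

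**Example 1 (Alternating Reviews continued).** Here $\eta=1/9$ and $K=8$. The open cases have probability $0.4^6$, and their counterfactual probability is $0.8^6=\Psi_6(0.4^6)\approx26.2\%$. By Thm. 1, no model with this overlap can raise the probability of such an event above $30.6\%$, however many reviews it has. ∎

## 3 Business Necessity with Imperfect Scores

The two notions of BN introduced by Plecko and Bareinboim extend directly to sets of mediators.

**Definition 4 (BN along a Set of Mediators).** A score $\widehat S(X,V)\in[0,1]$ satisfies *strong BN along $A$* if $\mathrm{IE}_A(\hat s)=\mathrm{IE}_A(y)$. It satisfies *weak BN along $A$* if, in addition, $\mathrm{IE}_A$ vanishes on its margin complement $\mathbb 1(\widehat S\ge\frac12)-\widehat S$.

The optimal score always satisfies strong BN, and Thms. 2 and 3 measure how far it can be from weak BN. A learned score is only close to optimal, with some excess squared loss $\mathbb E(\widehat S-S)^2$. To describe the consequences, define for $\varepsilon\in(0,1]$
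$$\omega(\varepsilon)=\begin{cases}\varepsilon^{1/2},&\eta>1/4,\\ \big(\varepsilon\log(e/\varepsilon)\big)^{1/2},&\eta=1/4,\\ \varepsilon^{2\eta},&\eta<1/4.\end{cases}$$
Set $\omega(0)=0$ and $\omega(\varepsilon)=1$ for $\varepsilon>1$. Then $\omega$ is nondecreasing and concave.

**Theorem 4 (Effects on a Nearly Optimal Score).** *For $\varepsilon\in(0,1]$,*
$$c\,\omega(\varepsilon)\le\sup\,|\mathrm{IE}_A(\hat s)-\mathrm{IE}_A(y)|\le C\,\omega(\varepsilon),$$
*where the supremum is over all models, sets $A$, and scores with $\mathbb E(\widehat S-S)^2\le\varepsilon$.*

The equality between effects on the score and effects on the outcome is therefore stable, uniformly in the number of mediators. It is stable at the usual square-root rate exactly when $\eta>1/4$.

## 4 Estimation and Auditing

An auditor is given the deployed predictor and $n$ independent observations of $(X,V,Y)$. The following lower bound applies even if the auditor also knows the causal diagram and the law of $(X,V)$.

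**Theorem 5 (Lower Bound for Auditing).** *For every $n\ge1$, there are a set $A$ and two models with at most $\lceil\log^{3/2}(en)\rceil$ binary mediators such that:*

*(a) they have the same law of $(X,V)$ and the same optimal predictor $\widehat Y$;*

*(b) in the first, the optimal score satisfies weak BN along every set of mediators;*

*(c) in the second, $|\mathrm{IE}_A(m)|\ge c\,\omega(1/n)$;*

*(d) the two error probabilities of any test between them based on $n$ observations sum to at least $3/4$.*

*Consequently, every estimator of $\mathrm{IE}_A(m)$ or of $\mathrm{IE}_A(y)$ has expected absolute error at least $c\,\omega(1/n)$ in one of the two models.*

At $\eta=0.1$, detecting a violation of size $\delta$ can thus require on the order of $\delta^{-5}$ observations. This is consistent with root-$n$ results for fixed $r$, because here $r$ grows slowly with $n$.

For the upper bounds, let $T$ be a known function of $(X,V,Y)$ with $|T|\le1$. This covers $T=Y$. It also covers $T=\widehat Y-Y$ for a given predictor, whose effect is $\mathrm{IE}_A(m)$ when the predictor is optimal. Write $H^2(P,P')=1-\sum\sqrt{PP'}$ for the squared Hellinger distance. Let $\mathrm{IE}_A(t;P')$ be the effect computed from the conditional distributions of a law $P'$, chosen arbitrarily where they are undefined.

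**Theorem 6 (Matching Estimators).** *Let $P$ be the law of $(X,V,Y)$ in a model.*

*(i) If the law of $(X,V)$ is known, a truncated weighting estimator of $\mathrm{IE}_A(t)$ has expected absolute error at most $C\,\omega(1/n)$.*

*(ii) For every law $P'$, with or without overlap,*
$$\max_A|\mathrm{IE}_A(t;P')-\mathrm{IE}_A(t;P)|\le C\,\omega\big(H^2(P,P')\big).$$
*In particular, if $P$ lies in a known class of $N$ laws, plugging in the maximum likelihood estimate gives an expected maximal error of at most $C\,\omega\big((1+\log N)/n\big)$.*

Part (ii) turns any Hellinger guarantee for a fitted model into a simultaneous guarantee for all $2^r$ effects, with no further dependence on $r$.

## 5 Numerical Illustration

Consider an event of probability $0.1\%$, such as the set of cases on which a predictor is uncertain. The table gives its counterfactual probability $\Psi_r(0.001)$ in the models of Appendix A.1. The last column is the upper bound from Thm. 1(i). The entries are evaluations of these formulas, in percent.

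| $\eta$ | $r=1$ | $r=2$ | $r=3$ | $r=6$ | $r\to\infty$ | Upper bound |
|---|---|---|---|---|---|---|
| 0.40 | 0.15 | 0.21 | 0.27 | 0.35 | 0.40 | 0.42 |
| 0.25 | 0.30 | 0.77 | 1.36 | 2.43 | 3.16 | 3.35 |
| 0.10 | 0.89 | 4.94 | 11.0 | 20.2 | 25.1 | 26.0 |

In each row, six binary mediators attain more than 70% of the bound that holds for any number of mediators.

## 6 Conclusion

We determined how the analysis of margin complements extends from three aggregate pathways to arbitrary sets of mediators. Accuracy still limits bias amplification, but only at the rate $R^{2\eta}$ (Thms. 2 and 3). Square-root rates for learned scores and for audits hold uniformly in the number of mediators exactly when $\eta>1/4$ (Thms. 4–6). A BN specification that alternates between justified and unjustified mediators can therefore be much harder to certify than one that treats them as a block.

These are worst-case results, and they do not say how often real data come close to them. The upper bounds assume that the mediators are unconfounded, and the estimators treat the predictor as given. We leave open the sharp exponent for more than two groups.

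## References

- K. Astala. Area distortion of quasiconformal mappings. *Acta Mathematica*, 173, 1994.
- R. Aumann and S. Hart. Bi-convexity and bi-martingales. *Israel Journal of Mathematics*, 54, 1986.
- C. Avin, I. Shpitser, and J. Pearl. Identifiability of path-specific effects. *IJCAI*, 2005.
- A. Baernstein and S. Montgomery-Smith. Some conjectures about integral means of $\partial f$ and $\bar\partial f$. In *Complex Analysis and Differential Equations*, Uppsala, 1999.
- R. Bañuelos and A. Osękowski. On Astala's theorem for martingales and Fourier multipliers. arXiv:1306.3659, 2013.
- D. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. *Annals of Probability*, 12, 1984.
- S. Chiappa. Path-specific counterfactual fairness. *AAAI*, 2019.
- A. D'Amour, P. Ding, A. Feller, L. Lei, and J. Sekhon. Overlap in observational studies with high-dimensional covariates. *Journal of Econometrics*, 221, 2021.
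- D. Faraco. Milton's conjecture on the regularity of solutions to isotropic equations. *Annales de l'IHP, Analyse Non Linéaire*, 20, 2003.
- D. Foster, Y. Han, J. Qian, and A. Rakhlin. Online estimation via offline estimation: An information-theoretic framework. *NeurIPS*, 2024.
- J. Jacod and A. Shiryaev. *Limit Theorems for Stochastic Processes*. Springer, 2nd edition, 2003.
- S. Khan and E. Tamer. Irregular identification, support conditions, and inverse weight estimation. *Econometrica*, 78, 2010.
- K. Leino, E. Black, M. Fredrikson, S. Sen, and A. Datta. Feature-wise bias amplification. *ICLR*, 2019.
- X. Ma and J. Wang. Robust inference using inverse probability weighting. *JASA*, 115, 2020.
- R. Nabi and D. Benkeser. Fair risk minimization under causal path-specific effect constraints. arXiv:2408.01630, 2024.
- R. Nabi and I. Shpitser. Fair inference on outcomes. *AAAI*, 2018.
- X. Ou, X. He, and R. Nabi. Inference for causal path-specific effects in longitudinal studies with repeated treatments and multiple mediators. arXiv:2610.34349, 2026.
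- D. Plecko and E. Bareinboim. Mind the gap: A causal perspective on bias amplification in prediction & decision-making. arXiv:2405.15446, 2024a.
- D. Plecko and E. Bareinboim. Causal fairness analysis. *Foundations and Trends in Machine Learning*, 17(3), 2024b.
- D. Plecko and E. Bareinboim. Fairness-accuracy trade-offs: A causal perspective. arXiv:2405.15443, 2024c.
- A. Subramonian, S. Bell, L. Sagun, and E. Dohmatob. An effective theory of bias amplification. arXiv:2410.17263, 2024.
- V. Šverák. New examples of quasiconvex functions. *Archive for Rational Mechanics and Analysis*, 119, 1992.
- J. Zhang and E. Bareinboim. Fairness in decision-making: The causal explanation formula. *AAAI*, 2018.
- X. Zhou. Semiparametric estimation for causal mediation analysis with multiple causally ordered mediators. *JRSS B*, 84, 2022.

# Technical Appendices

## A Proofs of Key Theorems

We repeatedly use the identities $2\eta=(p-1)/p$ and $2(1-\eta)=(p+1)/p$.

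### A.1 Ladder models

All lower bounds use one family of models. For $\rho\in(0,1)$, set
$$\beta=\beta(\rho)=\frac{K+\rho}{1+K\rho},\qquad b=\frac\beta{1+\beta}.$$
Then $1<\beta<1/\rho$ and $\frac12<b<1-\eta$, and
$$b-\eta=\frac{1-2\eta}{1+\rho},\qquad 1-b-\eta=\rho\,(b-\eta).\tag{4}$$

Let $\gamma(z)=\log\beta(e^{-z})$ for $z\ge0$. Then $\gamma(0)=0$ and
$$\gamma'(z)=\frac{1-2\eta}{1+4\eta(1-\eta)\sinh^2(z/2)}.$$
So $\gamma$ is increasing and concave. Since $4\eta(1-\eta)\le1$ and $1/\cosh^2(z/2)\ge1-z^2/4$,
$$z/p-z^3/12\le\gamma(z)\le z/p.\tag{5}$$
As $\Psi_r(R)=R\exp\big(r\gamma(\log(1/R)/r)\big)$, this proves (3).

The *ladder* with parameters $(\rho,r)$ is the following law of $(X,V)$. Let $A$ be the set of odd indices, and let $a$ be its assignment.

- $P(x_0)=1-b$, and $Z$ is a fair coin independent of $(X,W)$.
- If all earlier mediators equal 1, then $W_i=1$ with probability $\rho\beta$ in group $a_i$, and with probability $\rho/\beta$ in the other group.
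- Once a mediator equals 0, all later mediators equal 0.

Suppose that all mediators before $W_i$ equal 1 and that group $a_i$ has posterior probability $1-b$, as is the case for $i=1$. Then $W_i=1$ with probability $(1-b)\rho\beta+b\rho/\beta=\rho$. In that case the posterior of $a_i$ becomes $b$, so the posterior of $a_{i+1}$ is $1-b$. If $W_i=0$, the posterior of $a_i$ becomes $\eta$, because (4) gives $1-b=\rho b+(1-\rho)\eta$. By induction, the ladder has overlap $\eta$.

Let $\mathcal E$ be the event that all mediators equal 1. Then
$$P(\mathcal E)=\rho^r,\qquad G_A=\beta^r\text{ on }\mathcal E,\qquad\mathbb E[G_\emptyset\mathbb 1_{\mathcal E}]=P(\mathcal E\mid x_1)\le\rho^r.\tag{6}$$
The last inequality uses $P(x_1\mid\mathcal E)\le b=P(x_1)$. For $0\le j<r$, the first zero occurs at index $j+1$ with probability $\rho^j(1-\rho)$. On that event,
$$2\eta\beta^j\le G_A=\beta^j\frac\eta{1-b}\le\beta^j.\tag{7}$$

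For even $r$, the *extended ladder* has one more mediator $W_{r+1}$, whose index belongs to $A$. It equals 0 outside $\mathcal E$. On $\mathcal E$, it equals 1 with probability $\rho/(1+\rho)$, and the posterior of $x_0$ then becomes $1-\eta$. Otherwise that posterior becomes $\eta$. By (4), these posteriors average to $1-b$, so Bayes' rule defines such a mediator. For $\mathcal E'=\{W_{r+1}=1\}$, we obtain
$$P(\mathcal E')\le\frac{\rho^r}2,\qquad P(x_1\mid\mathcal E')=\eta,\qquad\mathbb E[G_A\mathbb 1_{\mathcal E'}]\ge\frac{2\rho}{1+\rho}\,(1-\eta)\,\Psi_r(\rho^r).\tag{8}$$
The last bound holds because $G_A=\beta^r(1-\eta)/(1-b)\ge2(1-\eta)\beta^r$ on $\mathcal E'$.

### A.2 Bounds for any number of mediators

Fix a model and an assignment. Let $\pi_i=P(x_1\mid V_{\le i})$, and let $G_i$ be the product of the factors $0,\dots,i$ in Def. 3. Set $\pi_{-1}=P(x_1)$ and $G_{-1}=1$. Under $P$, the sequence $\pi_i$ is a martingale with values in $[\eta,1-\eta]$. Write $\mu=\min(\pi,1-\pi)$, and define $\mu_i$ likewise. For $\theta,g>0$, let
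$$\Gamma_\theta(g,\pi)=\frac{(g-\theta\pi)\,(g-\theta(1-\pi))}g\;\mathbb 1(g>\theta\mu).$$

**Lemma 1.** *The process $\Gamma_\theta(G_i,\pi_i)$ is a supermartingale. Moreover, for $\pi\in[\eta,1-\eta]$,*
$$\Gamma_\theta(g,\eta)\le\Gamma_\theta(g,\pi)\le\Gamma_\theta(g,\tfrac12).$$

*Proof.* By symmetry, consider a step with $a_i=x_1$. Then $G_i=\alpha\pi_i$, where $\alpha=G_{i-1}/\pi_{i-1}$ is determined by $V_{<i}$. Define the affine function
$$L(\pi)=(\alpha-\theta)\big((\alpha+\theta)\pi-\theta\big)/\alpha.$$
If $\alpha\ge\theta$, then $\Gamma_\theta(\alpha\pi,\pi)=L(\pi)$. If $\alpha<\theta$, the indicator equals 1 exactly when $L(\pi)<0$, so $\Gamma_\theta(\alpha\pi,\pi)=\min(0,L(\pi))$. Both functions are concave in $\pi$, and Jensen's inequality gives the first claim.

For $\mu<g/\theta$, we have $\Gamma_\theta=g-\theta+\theta^2\mu(1-\mu)/g$, which increases in $\mu\le\frac12$. This expression vanishes at $\mu=g/\theta$, and $\Gamma_\theta=0$ for larger $\mu$. So $\Gamma_\theta$ is nondecreasing in $\mu$. ∎

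For $q>1$, direct integration gives
$$\int_0^{\infty}\theta^{q-2}\,\Gamma_\theta(g,\pi)\,d\theta=\frac2{q^2-1}\Big(\frac g\mu\Big)^q\Big(\mu-\frac{q-1}{2q}\Big).\tag{9}$$
We also need a truncated integral at $q=p$. Define
$$\Phi_\Lambda(g,\pi)=\int_0^\Lambda\theta^{p-2}\,\Gamma_\theta(g,\pi)\,d\theta,\qquad\phi_\lambda(g)=\frac{(g-\lambda)_+^2}g.$$
By Lemma 1, $\Phi_\Lambda(G_i,\pi_i)$ is a supermartingale. With $\nu=\Lambda\wedge(g/\eta)$,
$$\Phi_\Lambda(g,\eta)=\frac{g\nu^{p-1}}{p-1}-\frac{\nu^p}p+\frac{\eta(1-\eta)\nu^{p+1}}{(p+1)g}=\frac{\nu^{p-1}}{p-1}\cdot\frac{(g-\eta\nu)^2}g.$$
Hence, for all $\pi\in[\eta,1-\eta]$,
$$\Phi_\Lambda(g,\pi)\ge\frac{\Lambda^{p-1}}{p-1}\,\phi_{\eta\Lambda}(g).\tag{10}$$
If $g\le\eta\Lambda$, the truncation has no effect, and (9) gives
$$\Phi_\Lambda(g,\pi)\le\frac{2\Lambda^p}{p^2-1}\,(\mu-\eta).\tag{11}$$

**Proof of Thm. 1.** *Part (i).* Since $\Gamma_\theta(1,\frac12)\ge0$, Lemma 1 and (9) give
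$$\Phi_\Lambda(1,\pi_{-1})\le\frac{2^p}{p(p^2-1)}.$$
Apply the supermartingale property and (10) with $\Lambda=\lambda/\eta$. For every $\lambda>0$,
$$\mathbb E\,\phi_\lambda(G)\le\frac{2^p}{p(p+1)}\Big(\frac\eta\lambda\Big)^{p-1}.$$
Let $\varepsilon=\mathbb Ef$, which we may assume is positive, and let $\bar g=\mathbb E[Gf]/\varepsilon$. The function $\phi_\lambda$ is nonnegative and convex, so
$$\mathbb E\,\phi_\lambda(G)\ge\mathbb E[f\phi_\lambda(G)]\ge\varepsilon\,\phi_\lambda(\bar g).$$
Choose $\lambda=\bar g/K$. Then $\phi_\lambda(\bar g)=4\bar g/(p+1)^2$ and $\eta/\lambda=(1-\eta)/\bar g$. The last two displays give
$$\varepsilon\,\bar g^{\,p}\le2^p(1-\eta)^{p-1}\,\frac{p+1}{4p}=\frac12\big(2(1-\eta)\big)^p.\tag{12}$$
This is equivalent to $\varepsilon\bar g\le(1-\eta)(2\varepsilon)^{2\eta}$.

*Part (ii).* Lemma 1 gives $\mathbb E\,\Gamma_\theta(G,\eta)\le\Gamma_\theta(1,\frac12)$. Integrating as in (9),
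$$\eta^{-q}\,\frac{1-q/p}{2q}\;\mathbb E\,G^q\le\frac{2^q}{2q}.$$

*Sharpness.* For (i), take the extended ladder with $\rho^r=2\varepsilon$ and $f=\mathbb 1_{\mathcal E'}$, and let $r\to\infty$. By (3), the lower bound in (8) tends to $(1-\eta)(2\varepsilon)^{2\eta}$.

For (ii), (7) gives $\mathbb E\,G_A^q\ge(2\eta)^q(1-\rho)\sum_{j<r}(\rho\beta^q)^j$. Let $r\to\infty$ and then $\rho\to1$. By (5), the limit is $(2\eta)^q/(1-q/p)$. ∎

**Proof of Thm. 2.** *Upper bound.* Let $f=2|M(x_1,V)|\in[0,1]$. We have $\mathbb E[P(x_1\mid V)f]\le2R$, so $\mathbb Ef\le2R/\eta$. By (1), (2), and Thm. 1(i),
$$|\mathrm{IE}_A(m)|\le\tfrac12\mathbb E[G_Af]+\tfrac12\mathbb E[G_\emptyset f]\le\frac{1-\eta}2\Big(\frac{4R}\eta\Big)^{2\eta}+\frac R{\eta^2}.$$

*Lower bound.* Given a ladder or an extended ladder, and an event $\mathcal D$ determined by the mediators, draw $Y$ with conditional mean
$$S=\begin{cases}1/2,&\text{if }X=x_1\text{ and }\mathcal D\text{ occurs},\\ Z,&\text{otherwise}.\end{cases}\tag{13}$$
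Under every counterfactual law, $Z$ is a fair coin independent of the mediators. So $Y$ has mean $\frac12$ under every such law, whichever value of $X$ is passed to it, and all effects on $Y$ vanish. The margin complement is $M=\frac12\mathbb 1(X=x_1,\mathcal D)$, and the Bayes error is $\frac12P(x_1,\mathcal D)$.

Take the extended ladder with $\rho^r=4R/\eta$, and let $\mathcal D=\mathcal E'$. By (8), the Bayes error is at most $R$. By (2) and (8),
$$\mathrm{IE}_A(m)\ge\frac{\rho}{1+\rho}\,(1-\eta)\,\Psi_r(4R/\eta)-\frac R{\eta^2}.$$
Let $r\to\infty$ and apply (3). ∎

The tie at the threshold in (13) is inessential. Replacing $\frac12$ by $\frac12+\delta$, both in (13) and in $P(Z=1)$, keeps all effects on $Y$ at zero and multiplies $M$ by $1-2\delta$.

### A.3 Bounds for a given number of switches

**Lemma 2.** *Suppose the assignment has at most $k\ge1$ switches. For every $\varepsilon\in(0,1)$ and every $f$ with values in $[0,1]$,*
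$$\mathbb E[Gf]\le\eta^{-3}\,\beta(\varepsilon^{1/k})^k\,(\varepsilon+2\eta\,\mathbb Ef).$$

*Proof.* Let $\rho=\varepsilon^{1/k}$, with $\beta$ and $b$ as in Appendix A.1. We construct a potential whose expectation can grow only at switches. It vanishes when $\mu=\eta$, and (11) lets us handle that boundary.

*Step 1: a concave function.* For $u\in(\eta,1-\eta)$, let
$$D(u)=\frac{(1-2\eta)\,u(1-u)}{u(1-u)-\eta(1-\eta)}.$$
This is a decreasing function of $u(1-u)$, and $D(\frac12)=p$. Set $q=D(b)>p$, and define
$$F(u)=\Big(\frac u{1-u}\Big)^q(1-\eta-u),\qquad J(u)=\frac{F(u)}{u-\eta},\qquad\kappa=J(b)=\rho\beta^q.$$
The last equality uses (4). Differentiation gives
$$(\log J)'(u)=\frac{q-D(u)}{u(1-u)}.$$
So $J$ increases on $[1-b,b]$ and decreases on $[b,1-\eta)$. In particular, $\kappa\ge J(\frac12)=1$.

On $[\eta,1-\eta]$, define
$$\zeta(u)=\begin{cases}u-\eta,&u\le b,\\ F(u)/\kappa,&u\ge b.\end{cases}$$
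Near $b$ we have $F(u)\le\kappa(u-\eta)$, with equality at $b$. Hence $\zeta$ is continuously differentiable, and $F''(b)\le0$. Moreover,
$$F''(u)=\frac q{u^2(1-u)^2}\Big(\frac u{1-u}\Big)^q\,\big[(q-1)(1-\eta-u)-2\eta u\big].$$
The bracket decreases in $u$. So $F''\le0$ on $[b,1-\eta]$, and $\zeta$ is concave.

We claim that
$$\Big(\frac u{1-u}\Big)^q\zeta(1-u)\le\kappa\,\zeta(u),\qquad\min(u,1-u)-\eta\le\zeta(u)\le1.\tag{14}$$
Consider the left side of the first inequality.

- For $u\ge b$, it equals $F(u)=\kappa\zeta(u)$.
- For $1-b\le u\le b$, it equals $J(u)\zeta(u)\le\kappa\zeta(u)$.
- For $u\le1-b$, it equals $(u-\eta)/\kappa\le\kappa\zeta(u)$.

The lower bound on $\zeta$ is immediate for $u\le b$. For $u\ge b$, it follows from $\zeta(u)\ge\beta^q(1-\eta-u)/\kappa\ge1-\eta-u$. Finally, concavity gives $\zeta(u)\le u-\eta\le1$.

*Step 2: the potential.* For $0\le i\le r$, let $u_i=P(a_i\mid V_{\le i})$ and $u_i^-=P(a_i\mid V_{<i})$, and set
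$$B_i=(G_i/u_i)^q\,\zeta(u_i).$$
The ratio $G_i/u_i=G_{i-1}/u_i^-$ is determined by $V_{<i}$. By concavity of $\zeta$,
$$\mathbb E[B_i\mid V_{<i}]\le(G_{i-1}/u_i^-)^q\,\zeta(u_i^-).$$
For $i=0$, the right side is at most $\eta^{-q}$. If $i\ge1$ is not a switch, it equals $B_{i-1}$. If $i$ is a switch, then $u_i^-=1-u_{i-1}$, and (14) bounds it by $\kappa B_{i-1}$. Therefore $\kappa^{-k_i}B_i$ is a nonnegative supermartingale, where $k_i\le k$ counts the switches up to $i$.

*Step 3: stopping.* Let $\lambda=\beta^k/\eta>1$. Let $\tau$ be the first index with $G_\tau>\lambda$, and set $\tau=\infty$ if there is none. By (14), $B_i\ge G_i^q(\mu_i-\eta)$. Optional stopping gives
$$\mathbb E\big[(\mu_\tau-\eta)\,\mathbb 1(\tau\le r)\big]\le\kappa^k(\eta\lambda)^{-q}=\rho^k=\varepsilon.$$
Set $\Lambda=K\lambda/\eta\le\eta^{-3}\beta^k$. One step multiplies the weight by at most $K$, so $G_\tau\le K\lambda=\eta\Lambda$ when $\tau\le r$. Also, $\phi_{\eta\Lambda}(G)=0$ when $\tau=\infty$. Apply (10), then the supermartingale property of $\Phi_\Lambda$ from time $\tau$, and then (11):
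$$\frac{\Lambda^{p-1}}{p-1}\,\mathbb E\,\phi_{\eta\Lambda}(G)\le\mathbb E\big[\Phi_\Lambda(G_\tau,\pi_\tau)\,\mathbb 1(\tau\le r)\big]\le\frac{2\Lambda^p}{p^2-1}\,\varepsilon.$$
Thus $\mathbb E\,\phi_{\eta\Lambda}(G)\le\Lambda\varepsilon$. Since $G\le2\eta\Lambda+\phi_{\eta\Lambda}(G)$, we conclude that $\mathbb E[Gf]\le\Lambda(2\eta\,\mathbb Ef+\varepsilon)$. ∎

**Proof of Thm. 3.** Apply Lemma 2 with $\varepsilon=R$ and $f=|M(x_1,V)|$, for which $\mathbb Ef\le R/\eta$. Together with (2) and $R\le\Psi_k(R)$, this gives
$$|\mathrm{IE}_A(m)|\le3\eta^{-3}\Psi_k(R)+R/\eta^2\le4\eta^{-3}\Psi_k(R).$$
Every assignment has at most $r$ switches, so the upper bound follows.

For the lower bound, take the ladder with $\rho^r=R$ and the outcome (13) with $\mathcal D=\mathcal E$. The Bayes error is at most $R$. By (6),
$$\mathrm{IE}_A(m)\ge\tfrac12R(\beta^r-1)=\tfrac12(1-\beta^{-r})\,\Psi_r(R).$$
Since $\gamma$ is increasing and concave with $\gamma(0)=0$, we have $\beta(R^{1/r})^r\ge\beta(R)\ge\beta(\frac14)>1$. ∎

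## B Proofs related to Scores and Estimation

### B.1 Imperfect scores

Taking $f=\mathbb 1(G>\lambda)$ in (12) gives $P(G>\lambda)\le(2/\lambda)^p$ for every $\lambda>0$. For $\varepsilon\in(0,1]$ and $\lambda=\varepsilon^{-1/p}$, integrating this tail bound gives
$$\mathbb E(G-\lambda)_+\le\frac{2^p}{p-1}\,\varepsilon^{2\eta},\qquad\mathbb E(G\wedge\lambda)^2\le1+2^{p+1}\int_1^\lambda z^{1-p}\,dz.$$
The cases $p>2$, $p=2$, and $p<2$ are the three cases in the definition of $\omega$. In each of them,
$$\mathbb E(G-\lambda)_++\sqrt{\varepsilon\,\mathbb E(G\wedge\lambda)^2}\le C\,\omega(\varepsilon).\tag{15}$$

**Lemma 3.** *(a) For every assignment and every $f$ with values in $[0,1]$, we have $\mathbb E[Gf]\le C\,\omega(\mathbb Ef^2)$.*

*(b) For every $\varepsilon\in(0,1]$, there are a ladder with $r\le\lceil\log^{3/2}(e/\varepsilon)\rceil$ and a function $f$ of its mediators, with values in $[0,1]$, such that*
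$$\mathbb Ef^2\le\varepsilon,\qquad\mathbb E[(G_A-G_\emptyset)f]\ge c\,\omega(\varepsilon).$$

*Proof.* For (a), write $Gf\le(G-\lambda)_++(G\wedge\lambda)f$. Then apply Cauchy–Schwarz and (15) with $\varepsilon=\mathbb Ef^2$.

For (b), write $\Delta=\mathbb E[(G_A-G_\emptyset)f]$. First take $r=1$, $\rho=\frac12$, and $f=\sqrt\varepsilon\,\mathbb 1_{\mathcal E}$. By (6), $\Delta\ge c\sqrt\varepsilon$. This settles the case $\eta>\frac14$. For any $\eta$, it also settles all $\varepsilon$ above a given positive constant.

It remains to treat $\eta\le\frac14$ and small $\varepsilon$. Let $\ell=\log(1/\varepsilon)\ge1$, $r=\lceil\ell^{3/2}\rceil$, and $\rho=e^{-\ell/r}$.

If $\eta<\frac14$, take $f=\mathbb 1_{\mathcal E}$. By (3) and (6), $\Delta\ge e^{-1/12}\varepsilon^{2\eta}-\varepsilon$, which suffices for small $\varepsilon$.

If $\eta=\frac14$, then $p=2$. By (5), $(\rho\beta^2)^j\ge e^{-1/6}$ for $j\le r$. So (7) gives
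$$\sigma^2:=\mathbb E\,G_A^2\ge\tfrac14e^{-1/6}\,r(1-\rho)\ge c\,\ell.$$
Moreover, $\sigma\ge\mathbb E\,G_A=1$, and $G_A\le\beta^r\le\varepsilon^{-1/2}$. Hence $f=\sqrt\varepsilon\,G_A/\sigma$ takes values in $[0,1]$ and has $\mathbb Ef^2=\varepsilon$. By (2), $G_\emptyset\le16$. Therefore $\Delta\ge\sqrt\varepsilon\,(\sigma-16/\sigma)\ge c\sqrt{\varepsilon\ell}$ for small $\varepsilon$. ∎

**Proof of Thm. 4.** Let $f=|\widehat S(x_1,V)-S(x_1,V)|$. Overlap gives $\mathbb Ef^2\le\varepsilon/\eta$. By (1), Lemma 3(a), and concavity of $\omega$,
$$|\mathrm{IE}_A(\hat s)-\mathrm{IE}_A(y)|\le\mathbb E[(G_A+G_\emptyset)f]\le C\,\omega(\varepsilon).$$
For the lower bound, take the ladder and the function $f$ from Lemma 3(b), and set $S=\frac12$ and $\widehat S=\frac12+\frac f2$. ∎

### B.2 Auditing

**Proof of Thm. 5.** Take the ladder and the function $f$ from Lemma 3(b) with $\varepsilon=1/n$. Define the two models by
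$$S=\frac14+\frac Z2,\qquad S'=\frac14+\frac Z2+\frac f8.$$
Both have optimal predictor $\widehat Y=Z$, which proves (a). In the first model, $S$ and $M$ depend only on $Z$, so all indirect effects vanish. This proves (b). In the second model,
$$\mathrm{IE}_A(y)=-\mathrm{IE}_A(m)=\tfrac18\,\mathbb E[(G_A-G_\emptyset)f]\ge c\,\omega(1/n),$$
which proves (c).

The Kullback–Leibler divergence of one observation in the second model from one in the first is at most the corresponding $\chi^2$-divergence,
$$\mathbb E\,\frac{(f/8)^2}{S(1-S)}=\frac{\mathbb Ef^2}{12}\le\frac1{12n}.$$
By Pinsker's inequality, the two laws of the sample are at total variation distance at most $\sqrt{1/24}<\frac14$. This proves (d).

Finally, an estimator defines a test that selects the model whose effect is closer to the estimate. In one of the models, this test errs with probability at least $\frac38$. When it errs, the estimate misses by at least half the difference between the two effects. ∎

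For Thm. 6 we need two comparison inequalities. Inequalities of this form are known from the theory of Hellinger processes [Jacod and Shiryaev, 2003, Ch. V]; for the first, see also Foster et al. [2024]. We include short proofs.

**Lemma 4.** *Let $Q,Q'$ be laws of a finite-valued sequence $(\xi_1,\dots,\xi_k)$, specified by their conditional distributions. Define*
$$h_i=H^2\big(Q(\xi_i=\cdot\mid\xi_{<i}),\,Q'(\xi_i=\cdot\mid\xi_{<i})\big),\qquad h=\sum_ih_i.$$
*Then, with $d_{\mathrm{TV}}$ denoting total variation distance,*
$$\mathbb E_Q[1\wedge h]\le8H^2(Q,Q'),\qquad d_{\mathrm{TV}}(Q,Q')\le20\,\mathbb E_Q\sqrt{1\wedge h}.$$

*Proof.* Let $\Pi=\prod_i(1-h_i)$. At each step, normalize the geometric mean of the two conditional distributions, choosing any distribution if $h_i=1$. This defines a law $\widetilde Q$ with $\sqrt{QQ'}=\Pi\,\widetilde Q$. Hence
$$H^2(Q,Q')=\sum\widetilde Q\,(1-\Pi)\ge\sum\sqrt{QQ'}\,(1-\Pi).$$
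Since $Q\le2\sqrt{QQ'}+(\sqrt Q-\sqrt{Q'})^2$, we get $\mathbb E_Q[1-\Pi]\le4H^2(Q,Q')$. The first claim follows from $1-\Pi\ge1-e^{-h}\ge\frac12(1\wedge h)$.

For the second claim, work under $Q$. Let $L_0=1$ and $L_i=\sqrt{Q'(\xi_{\le i})/Q(\xi_{\le i})}$. Then $L_i^2$ is a supermartingale, and $\mathbb E_Q[L_i\mid\xi_{<i}]=L_{i-1}(1-h_i)$.

Fix $z\in(0,1)$. Let $\tau$ be the first $i\ge0$ at which $i=k$, or $|L_i-1|>z$, or $h_1+\dots+h_{i+1}>z^2$. This is a stopping time, because $h_{i+1}$ is determined by $\xi_{\le i}$. We have
$$\mathbb E_Q(1-L_\tau)^2\le2\,\mathbb E_Q[1-L_\tau]=2\,\mathbb E_Q\sum_{i\le\tau}L_{i-1}h_i\le4\,\mathbb E_Q[h\wedge z^2].$$
If $1-L_k>z$ and $h\le z^2$, then $|L_\tau-1|>z$. By Markov's inequality,
$$Q(1-L_k>z)\le Q(h>z^2)+\frac{4\,\mathbb E_Q[h\wedge z^2]}{z^2}\le\frac{5\,\mathbb E_Q[h\wedge z^2]}{z^2}.$$
Now integrate over $z$, using $\int_0^1z^{-2}(h\wedge z^2)\,dz\le2\sqrt{1\wedge h}$. This gives
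$$d_{\mathrm{TV}}(Q,Q')=\mathbb E_Q(1-L_k^2)_+\le2\,\mathbb E_Q(1-L_k)_+\le20\,\mathbb E_Q\sqrt{1\wedge h}.\qquad∎$$

**Proof of Thm. 6.** *Part (i).* Let $\lambda=n^{1/p}$. For $G\in\{G_A,G_\emptyset\}$, estimate the corresponding term of (1) by the sample mean of
$$(G\wedge\lambda)\,\frac{\mathbb 1(X=x_1)}{P(x_1\mid V)}\,T.$$
The bias is at most $\mathbb E(G-\lambda)_+$ in absolute value, and the variance is at most $\mathbb E(G\wedge\lambda)^2/(\eta n)$. Apply (15) with $\varepsilon=1/n$.

*Part (ii).* Write $V_{r+1}=Y$. For $x\in\{x_0,x_1\}$, define the following function of $V$:
$$h^x=\sum_{i=0}^{r+1}H^2\big(P(V_i=\cdot\mid V_{<i},x),\,P'(V_i=\cdot\mid V_{<i},x)\big).$$
Let $f=\sqrt{1\wedge(h^{x_0}+h^{x_1})}$. Apply the first inequality of Lemma 4 to $P$ and $P'$, with the variables ordered as $(X,V_0,\dots,V_{r+1})$. Together with overlap, it gives
$$\eta\,\mathbb Ef^2\le\mathbb E\sum_xP(x\mid V)\,(1\wedge h^x)=\mathbb E[1\wedge h^X]\le8H^2(P,P').$$
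Fix an assignment, and extend it by $a_{r+1}=x_1$. Let $Q$ and $Q'$ be the resulting counterfactual laws of $(V,Y)$ under $P$ and $P'$. Their sum $h$ in Lemma 4 is at most $h^{x_0}+h^{x_1}$. The second inequality of Lemma 4 and Lemma 3(a) then give
$$d_{\mathrm{TV}}(Q,Q')\le20\,\mathbb E[Gf]\le C\,\omega\big(H^2(P,P')\big).$$
Each effect is a difference of two expectations, under such laws, of a function bounded by 1. This proves the bound for all $A$ at once.

For the last claim, consider a candidate $P'$ with $H^2(P,P')>z$. Apply Markov's inequality to the square root of the likelihood ratio. The likelihood of $P'$ is at least that of $P$ with probability at most $(1-H^2(P,P'))^n\le e^{-nz}$. So the maximum likelihood estimate $\widehat P$ satisfies $\Pr(H^2(P,\widehat P)>z)\le Ne^{-nz}$, and hence $\mathbb E\,H^2(P,\widehat P)\le(1+\log N)/n$. Jensen's inequality for the concave function $\omega$ completes the proof. ∎
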